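# A FIRST-ENTRANCE PROOF OF ALMOST SURE CONVERGENCE FOR SAMPLERS WITH A PERSISTENT EXPLORATION FLOOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sequential sampler on a compact set whose conditional densities are bounded below by a non-summable sequence, called an exploration floor. Suppose that every neighborhood of the global maximizer has positive volume and that the objective is continuous at that point. Lee (2026) proved that, almost surely, every such neighborhood is visited infinitely often and the best observed value converges to the maximum. That proof invokes Lévy's conditional Borel–Cantelli lemma. We prove both conclusions from one chain of inequalities, which says that the probabilities of entering a ball for the first time at different steps add up to at most one. The argument uses no Borel–Cantelli lemma, no martingale, and none of the product estimates of classical random search theory. It applies unchanged to floors that depend on the sampling history.

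2020 *Mathematics Subject Classification.* Primary 90C26; Secondary 60F15.

*Key words and phrases.* Global optimization, random search, exploration floor, first entrance time, almost sure convergence.

## 1. Introduction

An optimizer that sees only function values must keep testing regions that look unpromising, or it may never find the maximum. The adaptive Gaussian mixture (AGM) algorithm [2] does this through the tails of its kernels, and the tree-structured Parzen estimator (TPE) [3] through a prior component. Lee [1] treats the two mechanisms together by requiring that the density used after $j$ evaluations be at least $\delta_j$ everywhere. The main theorem of that paper [1, Theorem 3.2] states that, under mild regularity at the maximizer, $\sum_j\delta_j=\infty$ forces almost sure convergence.

Two routes to this theorem are established. The one taken in [1] passes through Lévy's conditional Borel–Cantelli lemma. The textbook proof of that lemma rests on martingale convergence [4]. Freedman [5] derived it from exponential inequalities, and Chen [6] gave a short elementary proof. The other route is the product estimate of Solis and Wets [7], which is standard in global random search [8]. For deterministic floors the theorem is in fact a case of the classical convergence criterion recalled in [9, Theorem 1]. That criterion takes a worst case over all histories, so it does not directly cover random floors, which the application to TPE in [1, Corollary 3.9] allows.

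We ask how much of either route is needed, and the answer has two parts. *First*, the whole theorem follows by adding up the probabilities of disjoint first-entrance events (Theorem 3.2). Entrances into shrinking balls form a subsequence that converges to the maximizer, and both conclusions are read off from it. *Second*, the same lines cover random floors and projected proposals, so the convergence results of [1] for AGM and for single-candidate TPE follow with no further probability theory.

The underlying device is classical. It is the identity that the expected total hazard up to a hitting time equals the hitting probability, used in simulation by Ross [10]. Bruss's counterpart of the Borel–Cantelli lemma [11] likewise works with first occurrences. The results below are Lee's, up to the small extensions indicated. Our contribution is the reduction of the main theorem to a single use of this device.

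Section 2 fixes the setting. Section 3 gives the proof, compares it with the earlier ones, and recovers the applications. Section 4 concludes.

## 2. Preliminaries

2.1. **Sequential samplers.** Let $Q\subset\mathbb R^n$ be compact, and let $r:Q\to\mathbb R$ have a unique global maximizer $q^*$. A sampler is a sequence of random points $q^1,q^2,\dots$ in $Q$, with history $\mathcal F_j=\sigma(q^1,\dots,q^j)$. It retains the best value seen, $Y_j=\max_{i\le j}r(q^i)$, a convention called *monotone bookkeeping* in [1]. We denote Lebesgue measure by $\mu$ and the open ball of radius $\varepsilon$ about $q$ by $B_\varepsilon(q)$. As usual, $\inf\emptyset=\infty$ and $0\cdot\infty=0$.

2.2. **Assumptions.** The hypotheses are those of [1].

**Assumption 1.** *Each set $B_\varepsilon(q^*)\cap Q$ with $\varepsilon>0$ has positive measure.*

**Assumption 2.** *The objective is bounded or continuous.*

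**Assumption 3.** *Whenever $\tilde r<r(q^*)$, the set $\{q\in Q:r(q)>\tilde r\}$ contains a ball centered at $q^*$.*

From the last two we use only that $r\le r(q^*)<\infty$ and that $r(q)\to r(q^*)$ as $q\to q^*$ within $Q$.

## 3. Convergence theory

3.1. **First entrances under an exploration floor.** We state the floor condition for sets.

**Definition 3.1** (Exploration floor)**.** *A sequence of $\mathcal F_j$-measurable random variables $\delta_j\in[0,\infty)$ is an* exploration floor *if, for every $j\ge1$ and every Borel set $B\subseteq Q$,*

$$\mathbb P(q^{j+1}\in B\mid\mathcal F_j)\ \ge\ \delta_j\,\mu(B)\qquad\text{a.s.}\tag{1}$$

*It is* persistent *if $\sum_j\delta_j=\infty$ almost surely.*

Definition 3.1 of [1] asks for a conditional density that is at least $\delta_j$ on $Q$. Integrating that bound over $B$ gives (1), so the next theorem contains Theorem 3.2 of [1].

**Theorem 3.2** (Lee's convergence theorem)**.** *Let Assumptions 1–3 hold, and let the sampler have a persistent exploration floor. Then, almost surely,*

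(a) *for every $\varepsilon>0$, $q^j\in B_\varepsilon(q^*)$ for infinitely many $j$;*

(b) *$Y_j\uparrow r(q^*)$.*

*Proof.* For $k\ge1$ put $U_k=B_{1/k}(q^*)\cap Q$ and $\tau_k=\inf\{j>k:q^j\in U_k\}$. For $j\ge k$, the event $\{\tau_k=j+1\}$ is the intersection of $\{\tau_k>j\}\in\mathcal F_j$ with $\{q^{j+1}\in U_k\}$. So by (1),

$$1\ \ge\ \sum_{j\ge k}\mathbb P(\tau_k=j+1)\ \ge\ \mu(U_k)\sum_{j\ge k}\mathbb E\big[\delta_j\mathbf 1_{\{\tau_k>j\}}\big]\ \ge\ \mu(U_k)\,\mathbb E\Big[\mathbf 1_{\{\tau_k=\infty\}}\sum_{j\ge k}\delta_j\Big].\tag{2}$$

Here $\mu(U_k)>0$ by Assumption 1, and the last series is almost surely infinite. Hence $\mathbb P(\tau_k=\infty)=0$.

Almost surely, then, every $\tau_k$ is finite, $\tau_k\to\infty$, and $q^{\tau_k}\to q^*$. This is (a). The sequence $Y_j$ is nondecreasing, and $r(q^*)\ge Y_{\tau_k}\ge r(q^{\tau_k})\to r(q^*)$ by Assumption 3. This is (b). □

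*Remark* 3.3 (Relation to earlier proofs). To compare complete arguments, we write out what each earlier route does once (1) is available. Let $A_j=\{q^j\in U_k\}$, $p_j=\mathbb P(A_{j+1}\mid\mathcal F_j)$ and $N_j=\sum_{i\le j}\mathbf 1_{A_i}$.

(i) *Lévy's lemma by martingales* [1, 4]. One forms the martingale $N_j-\sum_{i<j}p_i$. Stopping and the martingale convergence theorem show that it either converges or oscillates without bound. In both cases $N_j$ and $\sum_{i<j}p_i$ diverge together.

(ii) *Lévy's lemma by weighted sums*, in the manner of [6]. One bounds $\sum_j\mathbf 1_{A_{j+1}}(1+N_j)^{-2}$ pathwise by $\sum_{i\ge1}i^{-2}$. Conditioning then shows that $\sum_jp_j(1+N_j)^{-2}$ has finite mean. Finally one removes the weights on the event that $N_j$ stays bounded.

(iii) *The product estimate* [7, 8]. For deterministic floors one has $\mathbb P(\tau_k>j+1)\le(1-\delta_j\mu(U_k))\,\mathbb P(\tau_k>j)$. Induction gives a product, which is shown to vanish in the limit using $1-x\le e^{-x}$.

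The chain (2) starts from the same one-step bound as (iii), but adds the bounds instead of multiplying them. The series in the hypothesis then appears directly, and no passage between sums and products is needed. Because $\delta_j$ stays inside the expectation, it may be random. Compared with (ii), only one visit is counted, so there are no weights to choose or remove. Table 1 summarizes the comparison.

| Route | Auxiliary construction | Additional input | Random floors |
|---|---|---|---|
| (i) | compensated visit count, stopped | martingale convergence | yes |
| (ii) | weighted visit count | pathwise comparison with $\sum i^{-2}$ | yes |
| (iii) | entrance time, recursion and product | $\sum x_j=\infty\Rightarrow\prod(1-x_j)=0$ | not directly |
| Theorem 3.2 | entrance time | none | yes |

TABLE 1. What each proof uses beyond (1) and the basic properties of probability and expectation.

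*Remark* 3.4 (Random floors). A persistent random floor need not dominate a persistent deterministic one. On $Q=[0,1]$, draw $q^1$ uniformly and set $T=\lceil1/q^1\rceil$. Draw $q^{j+1}$ uniformly from $[0,1/2]$ if $j<T$, and uniformly from $Q$ otherwise. The floor $\delta_j=\mathbf 1_{\{j\ge T\}}$ is persistent. Every deterministic floor is identically zero, because $\mathbb P(T>j)>0$ for all $j$.

3.2. **The log-decay schedule.** The proof of the main theorem is complete, and the rest of this section recovers its applications in [1].

Let $Q=[-1,1]^n$, let $M\ge1$ be an integer, and let $c,g>0$. The *log-decay AGM sampler* starts from $m=\max(M,2)$ independent uniform points. For $j\ge m$ it picks one of the $M$ best points so far uniformly at random. It then draws $q^{j+1}$ from a Gaussian centered there, with covariance $\sigma_j^2I$, where $\sigma_j=c\sqrt M/(\log j)^g$. The draw is kept in $Q$ by truncating the Gaussian or by projecting onto $Q$.

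At distance $d>0$ from its center, the untruncated kernel has density

$$\varphi_j(d)=(2\pi\sigma_j^2)^{-n/2}e^{-d^2/(2\sigma_j^2)}=C(\log j)^{ng}\,j^{-\theta_j},\qquad \theta_j=\frac{d^2(\log j)^{2g-1}}{2c^2M},$$

where $C=(2\pi c^2M)^{-n/2}$. The exponent $\theta_j$ tends to $0$ if $g<1/2$, is constant if $g=1/2$, and tends to $\infty$ if $g>1/2$. Therefore

$$\sum_{j\ge m}\varphi_j(d)=\infty\quad\Longleftrightarrow\quad g<\tfrac12,\ \text{ or }\ g=\tfrac12\text{ and }d^2\le2c^2M.\tag{3}$$

**Corollary 3.5** (Convergent schedules; [1, Corollary 3.6])**.** *Let $g<1/2$, or let $g=1/2$ and $c^2M\ge2n$. Under Assumptions 1–3, the log-decay AGM sampler satisfies both conclusions of Theorem 3.2.*

*Proof.* The box has diameter $2\sqrt n$, and neither truncation nor projection lowers the probability of a subset of $Q$. So $\delta_j=\varphi_j(2\sqrt n)$ for $j\ge m$, with $\delta_j=0$ for $j<m$, is a floor. It is persistent by (3). □

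**Proposition 3.6** (Trapping; [1, Proposition 3.7])**.** *Let $g>1/2$, or let $g=1/2$ and $c^2M<2n$. Then some continuous positive objective on $[-1,1]^n$ has a unique maximizer, satisfies Assumptions 1–3, and gives $\mathbb P(\lim_jY_j<r(q^*))>0$ for the log-decay AGM sampler.*

The proof, in Appendix A, bounds the first-entrance probabilities from above.

3.3. **Samplers of TPE type.** Here the weight of the prior may depend on the history, so the floor may be random.

**Corollary 3.7** (Prior-mixed samplers; [1, Corollary 3.9])**.** *Suppose that, given $\mathcal F_j$, the point $q^{j+1}$ is drawn from a mixture that gives weight $w_0^j$ to a fixed density $p_0$ with $\inf_Qp_0>0$. If $\sum_jw_0^j=\infty$ almost surely and Assumptions 1–3 hold, then both conclusions of Theorem 3.2 hold.*

*Proof.* Take $\delta_j=w_0^j\inf_Qp_0$. □

As in [1], this corollary concerns one candidate per iteration. It does not address the ranking of several candidates.

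## 4. Discussion and conclusion

The first two inequalities in (2) explain why a persistent floor suffices. They say that

$$\mathbb E\sum_{k\le j<\tau_k}\delta_j\ \le\ \frac1{\mu(U_k)}.$$

The floor accumulated while waiting to enter a set therefore has finite mean, whereas waiting forever would accumulate an infinite amount. The bound is attained by independent uniform sampling, for which $\delta_j=1/\mu(Q)$ and $\tau_k-k$ is geometric with mean $\mu(Q)/\mu(U_k)$.

Relative to [1], the proof removes the one substantial cited theorem. Relative to the elementary routes, which are already short, the saving is smaller. It consists in dropping the weights of one and the product estimate of the other while still covering random floors. The product estimate remains the better tool for exponential tail bounds under a deterministic floor, but almost sure convergence does not require such bounds.

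## Appendix A. Proof of Proposition 3.6

We use Lee's two-bump example [1, Appendix A], which is worked out there for $n=1$, and give the details for every $n$.

*The objective.* By (3) there is $d\in(0,2\sqrt n)$ with $S=\sum_{j\ge m}\varphi_j(d)<\infty$. Let $\Phi$ be the standard normal distribution function and put $\nu=(\Phi(1/\sigma_2)-\frac12)^n\in(0,1)$. Every kernel centered in $Q$ gives $Q$ mass at least $\nu$. Indeed, $\sigma_j\le\sigma_2$, and each $x\in[-1,1]$ is an endpoint of a unit interval inside $[-1,1]$.

Choose an interior point $z$ of $Q$ with $2\|z\|>d$. Take $\rho>0$ so small that $G=B_\rho(z)$ and $H=B_\rho(-z)$ lie in the interior of $Q$, are at distance at least $d$, and satisfy $\mu(G)S<\nu$. Define

$$r(q)=1+2\big(1-\|q-z\|/\rho\big)_++\big(1-\|q+z\|/\rho\big)_+.$$

This function is continuous and positive. Its unique maximizer is $z$, with $r(z)=3$, and Assumptions 1–3 hold. Moreover $\{r>1\}=G\cup H$, and $r\le2$ outside $G$.

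*First entrance into $G$.* The event $E=\{q^1,\dots,q^m\in H\}$ has positive probability. Let $\tau=\inf\{j>m:q^j\in G\}$. On $E\cap\{\tau>j\}$, with $j\ge m$, at least $M$ of the first $j$ points have value above $1$ and none lies in $G$. Hence the $M$ best lie in $H$.

On this event the conditional probability that $q^{j+1}\in G$ is at most $\mu(G)\varphi_j(d)/\nu$ under truncation. The same bound holds under projection, which sends exterior points to the boundary of $Q$ and so never into $G$. Summing over $j$ gives

$$\mathbb P(E\cap\{\tau<\infty\})=\sum_{j\ge m}\mathbb P(E\cap\{\tau=j+1\})\le\mathbb P(E)\,\frac{\mu(G)S}{\nu}<\mathbb P(E).$$

Thus $E\cap\{\tau=\infty\}$ has positive probability, and on it $\lim_jY_j\le2<r(z)$. □
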